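# The Price of Explainable Trajectory Representation: Tight Bounds for Pathlets versus PCA at Fixed Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A pathlet dictionary represents a trajectory by a binary vector whose coordinates are subpaths of the road network. A dense linear embedding, such as principal component analysis (PCA), may use arbitrary signed atoms and real coefficients. This paper asks how many extra dimensions the explainable representation needs. Suppose that the trajectories are unique shortest paths with at most $L$ edges. We prove that a greedy dictionary of $O(r\log L/\varepsilon^3)$ pathlets partially reconstructs them with normalized squared error at most that of the best rank-$r$ embedding plus $\varepsilon$. The factor $\log L$ is necessary, even when the rank-$r$ embedding is lossless. More generally, consider simple paths that use at most $m\le L/2$ routes between any two edges, or that pairwise overlap in at most $m$ segments. For each fixed $\varepsilon\in(0,1)$, the worst-case factor is $\Theta(m\log(1+L/m))$. For unrestricted simple paths it is $\Theta(L)$. None of these factors depends on the size of the network or on the number of trajectories.

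## 1 Introduction

Trajectory representation learning maps each route in a road network to a vector. Chen et al. [1] proposed to do this with a dictionary of shared subpaths, called pathlets. Tang, Peng and Li [2] recast the task as a constrained factorization of the edge–trajectory matrix. They argued that it is preferable to dense embeddings because every coordinate can be drawn on the map. They also measured how the fraction of uncovered edges grows when the dictionary is truncated.

The constraints behind this explainability are severe. An atom must be a contiguous path, a coefficient must be 0 or 1, and no atom can cancel another. The approximation guarantees in [2], and in related work on subtrajectory clustering [3], measure a pathlet solution against the optimum of a pathlet program. They do not say what the constraints themselves cost. We therefore ask:

> If $r$ dense coordinates reconstruct a trajectory dataset to some accuracy, how many pathlets are needed to do as well?

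Following the usage in clustering [4], we call the ratio the *price of explainability*. We compare against embeddings with a linear decoder, among which PCA is optimal. Some restriction on the decoder is needed, since one real number can encode any trajectory.

The closest result we know is due to Chua, Kolaczyk and Crovella [5], who observed that routing matrices have low effective rank. Their Proposition 2.1 bounds the $i$-th squared singular value by the network diameter times the load of the $i$-th busiest edge. This compares PCA with single edges, and the loss is linear in the path length.

In this paper we determine the price up to a constant factor, for any fixed additive error. On unique shortest paths it is logarithmic in the path length, and a greedy algorithm attains it. The algorithm uses no spectral information, and a single run competes with every rank. We then show how the price rises from $\log L$ to $L$ as drivers take more alternative routes or detours. The lower bounds come from a family of trajectories whose normalized rank equals the survival probability of a critical branching process.

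Several of our tools are borrowed. Bounding rank through the fourth moment of the singular values is standard for design matrices [6] and four-cycle-free matrices [7]. The same moment has been computed for particular path systems to prove discrepancy and privacy lower bounds [8, 9]. Greedy extraction of rectangles goes back to Frieze and Kannan [10], whose rectangles carry real coefficients and may contain zeros. Our harmonic sum resembles Córdoba's Kakeya estimate [11], and percolation on trees was used to build Kakeya sets in [12]. The new ingredients are a fourth-moment bound for whatever the greedy dictionary leaves uncovered (Lemma 1) and the matching datasets.

## 2 Preliminary

**Terminology.** The roadmap is a directed graph with edge set $E$, and parallel edges are allowed. A dataset $T$ is a nonempty finite multiset of directed simple paths, each having between 1 and $L$ edges. A *pathlet* is a subpath of a trajectory with at least one edge. We write $|p|$ for the number of edges of $p$, and $F=\sum_{t\in T}|t|$ for the total traffic.

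A *partial reconstruction* from a dictionary $P$ assigns to each $t$ a set of edge-disjoint pathlets from $P$ that are subpaths of $t$. Its *uncover ratio*, as in [2], is the fraction of the $F$ edge traversals that lie in no assigned pathlet.

Two parameters measure how regular a dataset is.

- The **route number** $\rho$ is the largest number of distinct pathlets with the same first edge and the same last edge.
- The **overlap number** $\beta$ is the largest number of maximal common pathlets of two trajectories $s,t$. We allow $s=t$, so $1\le\beta\le L$.

If each trajectory is the unique shortest path between its endpoints, for some fixed positive edge lengths, then so is each pathlet. Hence $\rho=1$ in this case, even with one-way streets.

**Problem definition.** Let $\mathrm{unc}(K)$ be the least uncover ratio achievable with at most $K$ pathlets. Let $M\in\{0,1\}^{E\times T}$ be the edge–trajectory incidence matrix, so that $\|M\|_{\mathrm F}^2=F$. Define

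$$\mathrm{pca}(r)=\frac1F\min_{\operatorname{rank}X\le r}\|M-X\|_{\mathrm F}^2 .$$

The *price of explainability at error $\varepsilon$* of a class of datasets is the infimum of all $c$ such that

$$\mathrm{unc}(\lceil cr\rceil)\le \mathrm{pca}(r)+\varepsilon$$

for every dataset in the class and every integer $r\ge1$.

## 3 Methodology

### 3.1 Problem Formulation

Identify a dictionary $P$ with the matrix of its incidence vectors. A partial reconstruction is then a binary matrix $R$ with $PR\le M$ entrywise. The residual $\Lambda=M-PR$ is binary, and the uncover ratio equals $\|\Lambda\|_{\mathrm F}^2/F$. The two representations are thus scored by the same loss. Since $PR$ has rank at most $|P|$,

$$\mathrm{pca}(K)\le\mathrm{unc}(K).$$

We seek a converse. It will be stated in terms of

$$\Phi(m,L)=m\ln(1+L/m),$$

which increases with $m$, equals $\ln(1+L)$ at $m=1$, and never exceeds $L$.

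### 3.2 Pathlet Dictionary Learning by Greedy Absorption

Fix a partial reconstruction. Call a pathlet $p$ *open* in $t$ if it is a subpath of $t$ and its first and last edges are uncovered in $t$. Its other edges may already be covered. Let $u_t(p)$ be the number of edges of $p$ that are uncovered in $t$, and put

$$\mathrm{gain}(p)=\sum_{t:\ p\text{ open in }t}u_t(p).$$

**Algorithm 1: Greedy absorption**

*Input:* a dataset $T$ and a budget $K$. *Output:* a dictionary and a partial reconstruction.

1. Start with $P=\emptyset$ and all edges uncovered.
2. Repeat $K$ times, stopping early if everything is covered:
   - Add to $P$ a pathlet $p$ of maximum gain.
   - In every $t$ where $p$ is open, remove the assigned pathlets inside $p$ and assign $p$.

An assigned pathlet that shares an edge with an open $p$ lies inside $p$, because it contains neither end edge of $p$. The assignments therefore stay disjoint, and each round covers exactly $\mathrm{gain}(p)$ new traversals. Once equal subpaths are indexed in a trie, a round takes $O(|T|L^2)$ time.

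**Theorem 1 (Spectral bound).** *Suppose that $\min(\rho,\beta)\le m$. For every integer $r\ge1$ and every $\varepsilon>0$, Algorithm 1 has uncover ratio at most $\mathrm{pca}(r)+\varepsilon$ whenever*

$$K\ \ge\ 80\,r\,\Phi(m,L)\,\frac{\mathrm{pca}(r)+\varepsilon}{\varepsilon^3}.$$

For example, if unique shortest paths have an incidence matrix of rank $r$, then $\lceil 80\,r\ln(1+L)/\varepsilon^2\rceil$ pathlets cover all but an $\varepsilon$ fraction of the traffic.

The idea is as follows. While PCA is ahead, the residual $\Lambda$ correlates with a matrix of rank $r$. This forces many pairs of trajectories to share pairs of uncovered edges. When $\rho$ or $\beta$ is small, they often share the whole stretch between those edges, and one such stretch has large gain. Absorption makes that stretch available even if its middle is already covered. The proof is in Appendix A.

### 3.3 Detours, Outliers and Other Embeddings

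**Detours.** Suppose that all roads are two-way with symmetric lengths, and that shortest paths are unique. Then two shortest paths share at most one maximal pathlet. If every trajectory is a concatenation of at most $h$ shortest paths, it follows that $\beta\le h^2$. The price at fixed error is therefore $O(h^2\log L)$.

**Outliers.** Suppose that $\min(\rho,\beta)\le m$ holds only after deleting trajectories that carry an $\eta$ fraction of the traffic. Deleting columns cannot increase the unnormalized rank-$r$ error. Applying Theorem 1 to the remaining trajectories gives uncover ratio at most $\mathrm{pca}(r)+\varepsilon+\eta$ with $\lceil80r\Phi(m,L)/\varepsilon^3\rceil$ pathlets.

**Other embeddings.** Any $r$-dimensional embedding with a linear decoder has error at least $\mathrm{pca}(r)$, whatever its encoder. Theorem 1 thus also compares pathlets with nonnegative matrix factorization and with sparse coding using $r$ atoms. For affine decoders, including centered PCA, replace $r$ by $r+1$.

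## 4 Worst-Case Datasets

### 4.1 Lower Bounds

The *volume* $\mathrm{vol}(p)$ is $|p|$ times the number of trajectories that contain $p$. A dictionary covers at most the sum of its volumes, even if its pathlets are allowed to overlap.

**Theorem 2.** *Let $m,L$ be integers with $1\le m\le L/2$. There is a dataset with $\rho\le m$, and there is a dataset with $\beta\le m$, in which every pathlet satisfies*

$$\mathrm{vol}(p)\le\frac{24F}{r\,\Phi(m,L)},\qquad r=\operatorname{rank}M.$$

*The rank can be made arbitrarily large. For $m=1$, the trajectories can be taken to be unique shortest paths in an unweighted graph.*

On these datasets $r$ dense coordinates are lossless, while covering even half of the traffic takes $r\Phi(m,L)/48$ pathlets.

The shortest-path example has size exponential in $L$. If we require only $\rho=\beta=1$, the logarithm already appears on small planar maps.

**Theorem 3.** *For infinitely many $L$, there is a dataset of at most $L$ trajectories on a planar graph, with $\rho=\beta=1$, in which every pathlet has volume at most $90F/(r\log_2L)$, where $r=\operatorname{rank}M$.*

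The trajectories in Theorem 3 are not claimed to be shortest paths. Both theorems are proved in Appendix B.

### 4.2 Comparison with the Upper Bound

**Corollary.** *Let $\varepsilon\in(0,1)$ and let $m\le L/2$ be a positive integer. For each of the classes $\{\rho\le m\}$ and $\{\beta\le m\}$, the price of explainability lies between*

$$\frac{1-\varepsilon}{24}\,\Phi(m,L)\qquad\text{and}\qquad\frac{80}{\varepsilon^3}\,\Phi(m,L).$$

*The same bounds with $m=1$ hold for unique shortest paths.*

The upper bound is trivial if $\mathrm{pca}(r)+\varepsilon\ge1$, and otherwise follows from Theorem 1. The lower bound is Theorem 2 with $r\to\infty$. For unrestricted simple paths, use $\Phi\le L$ in the upper bound and $m=\lfloor L/2\rfloor$ in the lower bound.

| Trajectories with at most $L$ edges | Price at fixed $\varepsilon\in(0,1)$ |
|---|---|
| Unique shortest paths | $\Theta(\log L)$ |
| At most $m$ routes between two edges | $\Theta(m\log(1+L/m))$ |
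| At most $m$ common segments per pair | $\Theta(m\log(1+L/m))$ |
| Arbitrary simple paths | $\Theta(L)$ |

### 4.3 Effect of $\varepsilon$

Some polynomial dependence on $1/\varepsilon$ is necessary. For a prime $q$, take $q$ consecutive bundles of $q$ parallel edges. Let trajectory $(y,z)\in\mathbb F_q^2$ use edge $y+jz$ of bundle $j$. Distinct trajectories share at most one edge, so $\rho=\beta=1$ and every volume is at most $q$.

Here $F=q^3$, and all row and column sums of $M$ equal $q$. Hence $\mathrm{pca}(1)=1-1/q$. Matching this within $\varepsilon=1/(2q)$ takes at least $q/2=1/(4\varepsilon)$ pathlets, although $\Phi(1,L)$ is only $\ln(1+q)$.

## 5 Conclusion and Future Work

At fixed additive error, we determined how many more dimensions a pathlet representation needs than a dense linear one. For unique shortest paths the factor is $\Theta(\log L)$, and one greedy sequence of pathlets achieves it for all ranks. These are worst-case bounds on dictionary size. We have not optimized the constants or the number of pathlets used per trajectory.

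Exact reconstruction remains open. When $\beta=1$ and $M$ has rank $r$, cutting $r$ spanning trajectories wherever two of them merge or part gives an exact dictionary of size $O(r^2)$. Theorem 3 shows that $\Omega(r\log r)$ pathlets can be necessary. We also do not know the optimal exponent of $\varepsilon$, or whether the price is constant for shortest paths in planar graphs.

## Appendix A Proof of the Spectral Bound

Write $\Phi=\Phi(m,L)$ and $\theta=\mathrm{pca}(r)$.

**Step 1 of proof: small gains force a small fourth moment.**

**Lemma 1.** *Consider a partial reconstruction whose residual $\Lambda$ has $U$ ones, and in which every gain is at most $g$. Then*

$$S:=\|\Lambda\Lambda^{\mathsf T}\|_{\mathrm F}^2=\|\Lambda^{\mathsf T}\Lambda\|_{\mathrm F}^2\le10\,\Phi\,gU.$$

**Proof of Lemma 1.** Since $\Phi(m,L)$ increases with $m$, it suffices to prove the bound for $m=\rho$ and for $m=\beta$.

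*The bound in terms of $\rho$.* Let $n(e)$ be the number of trajectories in which edge $e$ occurs uncovered. This is the gain of the single edge $e$. Hence $n(e)\le g$ and $\sum_e n(e)^2\le gU$.

For an ordered pair $e\ne f$, let $T(e,f)$ consist of the trajectories in which both edges occur uncovered, with $e$ before $f$. Put $n(e,f)=|T(e,f)|$. The $(e,f)$ entry of $\Lambda\Lambda^{\mathsf T}$ is $n(e,f)+n(f,e)$, so

$$S\le gU+4\sum_{e\ne f}n(e,f)^2. \tag{1}$$

For $t\in T(e,f)$, let $u_t(e,f)$ count the uncovered edges of $t$ from $e$ to $f$ inclusive. The sum of these counts over $T(e,f)$ is the total gain of the pathlets from $e$ to $f$, so it is at most $\rho g$. Also $n(e,f)\le n(e)\le g$. Therefore

$$\sum_{t\in T(e,f)}\Bigl(1+\frac{u_t(e,f)}{\rho}\Bigr)\le2g,$$

and the Cauchy–Schwarz inequality gives

$$n(e,f)^2\le2g\sum_{t\in T(e,f)}\frac{\rho}{\rho+u_t(e,f)}.$$

Fix one of the $U$ uncovered pairs $(e,t)$. As $f$ runs through the later uncovered edges of $t$, the count $u_t(e,f)$ takes distinct values in $\{2,\dots,L\}$. Substituting in (1),

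$$S\le gU\Bigl(1+8\sum_{j=2}^L\frac{\rho}{\rho+j}\Bigr)\le8gU\sum_{j=1}^L\frac{\rho}{\rho+j}\le8gU\rho\ln(1+L/\rho).$$

*The bound in terms of $\beta$.* We have $S=\sum_{s,t}c(s,t)^2$, where $c(s,t)$ counts the edges that occur uncovered in both $s$ and $t$. Put $b=\lceil L/\beta\rceil$. Cut the maximal common pathlets of $s$ and $t$ into chunks of at most $b$ edges, using at most $\beta+L/b\le2\beta$ chunks.

Suppose that chunk $i$ has $c_i$ edges uncovered in both trajectories. It then contains $c_i(c_i+1)/2\ge c_i^2/2$ pathlets that are open in both. Thus

$$c(s,t)^2\le2\beta\sum_i c_i^2\le4\beta\,\#\{p:\ |p|\le b,\ p\text{ open in }s\text{ and in }t\}.$$

Let $n(p)$ be the number of trajectories in which $p$ is open. Summing over $s$ and $t$ gives $S\le4\beta\sum_{|p|\le b}n(p)^2$. By Cauchy–Schwarz,

$$n(p)^2\le \mathrm{gain}(p)\sum_{t:\ p\text{ open in }t}\frac1{u_t(p)}\le g\sum_{t:\ p\text{ open in }t}\frac1{u_t(p)}.$$

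Fix an uncovered pair $(e,t)$. The pathlets that are open in $t$, start with $e$, and have at most $b$ edges have distinct values $u_t(p)\in\{1,\dots,b\}$. Hence $S\le4\beta gU(1+\ln b)$. Finally, $b\le1+L/\beta$ and $L/\beta\ge1$, so

$$1+\ln b\le\Bigl(1+\frac1{\ln2}\Bigr)\ln(1+L/\beta)\le2.5\ln(1+L/\beta).\qquad\square$$

**Step 2 of proof: if PCA is ahead, some gain is large.** Suppose that the current uncover ratio is $U/F=\theta+\delta$ with $\delta>0$. Let $g$ be the maximum gain.

Let $X$ be the truncation of the singular value decomposition of $M$ to its $r$ largest terms. It is a best rank-$r$ approximation by the Eckart–Young theorem, so

$$\langle X,M\rangle=\|X\|_{\mathrm F}^2=(1-\theta)F>0.$$

Let $\Pi$ be the orthogonal projection onto the column space of $X$. Then

$$\|\Pi\Lambda\|_{\mathrm F}^2=\langle\Pi,\Lambda\Lambda^{\mathsf T}\rangle\le\sqrt{rS}.$$

The matrix $M-\Lambda$ is binary with $F-U$ ones. Consequently,

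$$\|X\|_{\mathrm F}^2=\langle X,M-\Lambda\rangle+\langle X,\Pi\Lambda\rangle\le\|X\|_{\mathrm F}\Bigl(\sqrt{F-U}+(rS)^{1/4}\Bigr).$$

Dividing by $\|X\|_{\mathrm F}$ gives

$$(rS)^{1/4}\ge\sqrt F\bigl(\sqrt{1-\theta}-\sqrt{1-\theta-\delta}\bigr)\ge\frac{\delta\sqrt F}{2}.$$

Together with Lemma 1 and $U=(\theta+\delta)F$, this yields

$$\frac gF\ge\frac{\delta^4}{160\,r\,\Phi\,(\theta+\delta)}. \tag{2}$$

**Step 3 of proof: counting rounds.** Let $\theta+\delta_i$ be the uncover ratio after $i$ rounds. If the algorithm stops early, there is nothing to prove. Otherwise suppose, for a contradiction, that $\delta_K>\varepsilon$. Then all $\delta_i$ are positive, and $\delta_i-\delta_{i+1}$ is at least the right side of (2) at $\delta=\delta_i$.

The function

$$\psi(\delta)=\frac{\theta}{3\delta^3}+\frac1{2\delta^2}$$

is convex and strictly decreasing for $\delta>0$, with $\psi'(\delta)=-(\theta+\delta)/\delta^4$. Therefore

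$$\psi(\delta_{i+1})-\psi(\delta_i)\ge\frac{\theta+\delta_i}{\delta_i^4}\,(\delta_i-\delta_{i+1})\ge\frac1{160\,r\,\Phi}.$$

Summing over the rounds and using the assumption on $K$,

$$\psi(\delta_K)\ge\frac K{160\,r\,\Phi}\ge\frac{\theta+\varepsilon}{2\varepsilon^3}\ge\psi(\varepsilon).$$

This contradicts $\delta_K>\varepsilon$ and proves Theorem 1. $\square$

## Appendix B Proof of the Lower Bounds

**Step 1 of proof: trajectories from a labelled tree.** Take a complete binary tree of height $k\ge1$, with leaves $1,\dots,\ell=2^k$ from left to right. Let $A_j$ be the set of the $k$ non-root nodes on the path from the root to leaf $j$.

Give each non-root node $v$ a label $w_v\in\mathbb F_2^D$. Call the labelling *good* if the labels on $A_a\cup A_b$ are linearly independent for all leaves $a,b$. Put

$$H_j=\operatorname{span}\{w_v:v\in A_j\},\qquad H_0=H_{\ell+1}=\{0\},\qquad N=2^D.$$

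Build a graph with layers $0,\dots,\ell$ as follows.

- The vertices in layer $j$ are the cosets of $H_j+H_{j+1}$.
- The edges at position $j\in\{1,\dots,\ell\}$ are the cosets of $H_j$. Each runs from the vertex of layer $j-1$ that contains it to the vertex of layer $j$ that contains it.

For each $x\in\mathbb F_2^D$, let $t_x$ be the path with edges $x+H_1,\dots,x+H_\ell$. The dataset consists of these $N$ trajectories, so $F=N\ell$.

**Lemma 2.** *For a good labelling, $\rho=\beta=1$ and every pathlet has volume at most $\ell$.*

**Proof of Lemma 2.** Let $a\le b$, and let $d$ be the depth of the lowest common ancestor of leaves $a$ and $b$. By independence, $H_a\cap H_b$ is spanned by the $d$ labels on $A_a\cap A_b$. In particular, it is contained in $H_j$ whenever $a\le j\le b$.

Trajectories $t_x$ and $t_y$ agree at positions $a$ and $b$ exactly when $x-y\in H_a\cap H_b$. They then agree at all positions in between, which gives $\rho=\beta=1$. A pathlet on positions $a,\dots,b$ lies in $2^d$ trajectories and has at most $2^{k-d}$ edges. $\square$

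**Step 2 of proof: the rank is a survival probability.** Regard the rows of $M$ as real functions of $x$. The rows at position $j$ span the functions that are constant on cosets of $H_j$. This space is spanned by the characters $x\mapsto(-1)^{\xi\cdot x}$ with $\xi\perp H_j$. Distinct characters are linearly independent, so

$$\operatorname{rank}M=\#\{\xi\in\mathbb F_2^D:\ \text{for some }j,\ \xi\cdot w_v=0\text{ for all }v\in A_j\}. \tag{3}$$

Let $\pi_k$ be the probability that some $A_j$ is all zero when the non-root nodes receive independent fair bits. Then $\pi_0=1$ and

$$\pi_{k+1}=1-(1-\pi_k/2)^2=\pi_k(1-\pi_k/4).$$

Hence $1/\pi_{k+1}\ge1/\pi_k+1/4$. This gives the classical Kolmogorov-type estimate

$$\pi_k\le\frac4{k+4}. \tag{4}$$

**Step 3 of proof: Theorem 2 for $m=1$.** In Steps 3–5, set $k=\lfloor\log_2(L/m)\rfloor\ge1$. Then

$$m\ell\le L,\qquad \Phi(m,L)\le m(k+4). \tag{5}$$

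Use one coordinate for each non-root node, and let the labels be the unit vectors. This labelling is good. For uniform $\xi$, the bits $\xi\cdot w_v$ are independent and fair. By (3) and (4), the rank $r_0$ is at most $4N/(k+4)$. Call this the *base dataset*. By Lemma 2, its pathlets satisfy

$$\frac{\mathrm{vol}(p)}F\le\frac1N\le\frac4{r_0(k+4)},$$

which is the required bound for $m=1$, by (5).

We now check that the trajectories are unique shortest paths. An edge at position $j$ records exactly the bits $x_v$ with $v\notin A_j$. A vertex in layer $j$ records those with $v\notin A_j\cup A_{j+1}$. An edge agrees with each endpoint on the bits recorded by that endpoint.

Take any directed path, its edge at some position $j$, and a node $v\notin A_j$. The leaves below $v$ form an interval that misses $j$. If this interval is to the right of $j$, then bit $v$ is recorded by every vertex and edge from the start of the path through that edge. The start vertex therefore determines it. If the interval is to the left of $j$, the end vertex determines it in the same way.

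So a directed path is determined by its endpoints. In particular, each $t_x$ is a unique shortest path.

Taking $s$ disjoint copies of any dataset multiplies its rank and $F$ by $s$. It preserves volumes, $\rho$, $\beta$ and uniqueness of shortest paths. This makes the rank arbitrarily large, here and in the next two steps.

**Step 4 of proof: route number $m\ge2$.** Replace each base edge by a series of $m$ bundles. Each bundle has $m$ parallel edges, numbered $1,\dots,m$. For $y,z\in\{1,\dots,m\}$, trajectory $(x,y,z)$ follows $t_x$. Along its $m\ell$ positions, it takes edge $y$ at odd positions and edge $z$ at even positions. There are $Nm^2$ trajectories, so $F=Nm^3\ell$.

The first and last edges of a pathlet determine the underlying base pathlet and at least one of $y,z$. Hence $\rho\le m$.

Every row of the new matrix is a base row multiplied by an indicator $[y=c]$ or $[z=c]$. Hence $r\le2mr_0\le8mN/(k+4)$.

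A single edge lies in at most $m\ell$ trajectories. A longer pathlet determines both $y$ and $z$, and is at most $m$ times as long as its base pathlet. In both cases the volume is at most $m\ell$. Therefore

$$\frac{\mathrm{vol}(p)}F\le\frac1{Nm^2}\le\frac8{rm(k+4)},$$

and (5) gives the claim.

**Step 5 of proof: overlap number $m\ge2$.** First take enough disjoint copies of the base dataset that its number of trajectories $N$ is at least $m$. Lemma 2 and the bound $r_0\le4N/(k+4)$ continue to hold.

Place $m$ copies of the resulting graph in series, and call them blocks. Merge the last layer of each block and the first layer of the next into one vertex. For each pair $(x,y)$ of base trajectories, form a trajectory that follows $x$ in odd blocks and $y$ in even blocks. Then $F=N^2m\ell$.

Each block contributes at most one common segment to a pair of trajectories, so $\beta\le m$. Every row is a base row in $x$ or a base row in $y$, so $r\le2r_0\le8N/(k+4)$.

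A pathlet inside one block has volume at most $N\ell$. A pathlet with edges in at most three blocks therefore has volume at most $3N\ell$. Any other pathlet crosses two consecutive blocks completely. The base trajectories are distinct by Lemma 2, so such a pathlet determines $(x,y)$ and has volume at most $m\ell\le N\ell$. Thus

$$\frac{\mathrm{vol}(p)}F\le\frac3{Nm}\le\frac{24}{rm(k+4)}.$$

With (5), this completes the proof of Theorem 2. $\square$

**Step 6 of proof: Theorem 3.** For any $k\ge1$, take $D=4k+2$ and choose the labels independently and uniformly. Then $N=4\cdot16^k$.

At most $16^k$ nonempty sets of nodes lie inside some $A_a\cup A_b$. The labels of each such set sum to zero with probability $1/N$. So the labelling is good with probability at least $3/4$.

For each fixed $\xi\ne0$, the bits $\xi\cdot w_v$ are independent and fair. By (3) and (4), the expected rank is at most $1+4N/(k+4)\le5N/(k+4)$. By Markov's inequality, the rank is at most $10N/(k+4)$ with probability at least $1/2$. Fix a good labelling that satisfies this rank bound.

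Draw the layers on vertical lines and the edges as straight segments, letting parallel edges coincide for now. Each strip between consecutive layers has at most $N^2$ crossing points. Add exactly $N^2$ vertical lines inside each strip so that every crossing lies on one. Put a vertex at every point where an added line meets an edge. Distinct edges keep distinct pieces, and coincident pieces can be drawn side by side. The resulting graph is planar.

Every edge has been divided into $N^2+1$ pieces. The trajectories remain simple, and each now has

$$L=\ell(N^2+1)\le17\cdot2^{9k}$$

edges. Rows of $M$ have only been repeated, so the rank is unchanged, and $\rho=\beta=1$ still holds. Both $F$ and the volume bound of Lemma 2 are multiplied by $N^2+1$. Hence

$$\frac{\mathrm{vol}(p)}F\le\frac1N\le\frac{10}{r(k+4)}\le\frac{90}{r\log_2L}.$$

The number of trajectories is $N\le L$, as required. $\square$
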